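# A size-dependent mobility edge in the pseudo-gap of dilute small-world rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-lying Laplacian modes of a ring with $M$ random shortcuts are studied in the dilute limit, where the number of sites is sent to infinity before $M$. Lengths are measured in units of the mean distance between shortcut ends. The Lifshitz picture, in which these modes are standing waves on rare arcs free of shortcuts, is shown to hold down to arc lengths of order $(\log M)^{1/3}$ and no further. On a typical arc longer than $C(\log M)^{1/3}$, the half sine wave is asymptotically an eigenmode. On a typical arc of diverging length below $c(\log M)^{1/3}$, its overlap with every eigenmode vanishes. Across the corresponding eigenvalue scale, $(\log M)^{-2/3}$, the number of arcs carrying half the energy of a typical mode rises from $\exp O((\log M)^{1/3})$ to at least a power of $M$. The constants $c$ and $C$ are not matched.

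## I. Introduction

Adding a few random shortcuts to a ring [1] almost empties the bottom of its Laplacian spectrum. Monasson [2] called this region the pseudo-gap. Following Bray and Rodgers [3], he suggested that its rare eigenvalues come from long portions of the ring that the shortcuts happen to miss. His effective medium calculation finds no states there, and the suggestion was left as a speculation.

Later work points in opposite directions. Kühn and van Mourik [4] numerically found localized states and a mobility edge in the low-energy tail of a related small-world model. On the other hand, Aizenman and Warzel [5] proved that resonances can delocalize the Lifshitz tail of the Anderson model on an infinite tree; see also [6]. Small worlds are locally tree-like, so both effects should be present.

The closest rigorous results on finite graphs do not decide the matter. Lifshitz tails of Erdős–Rényi Laplacians are known for the eigenvalue count [7,8]. Localization has been proved near the upper edge of adjacency spectra, where it is caused by large degrees [9,10]. For metric trees and expanders, extended states are known at weak disorder [11,12]. We know of no earlier theorem giving the range of validity of the Lifshitz picture on a finite small world.

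This paper determines that range, up to a constant factor, in the dilute limit. About $M^{1-o(1)}$ modes are standing waves on single arcs. Nevertheless the picture fails at energies that still tend to zero, so the mobility edge drifts to the bottom of the spectrum as the system grows.

Section II gives the model and the results, and Section III the common tools. Section IV treats extended states through the cavity recursion [13] and the resonance mechanism of [5]. Section V treats localized states by fractional moments [14], with a level-set estimate in the style of Talenti [15]. That estimate uses only connected sets, an idea taken from mixing time bounds [16]. The theorems are deduced in Section VI.

## II. The dilute ring and its eigenmodes

### A. Presentation of the model

The lattice of [2] has $N$ sites, each joined to its $2K$ nearest neighbours and on average to $q$ random sites. Fixing the number $M\simeq qN/2$ of shortcuts and letting $N\to\infty$ gives a continuum small world, similar to that of [17].

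Divide a circle by $2M$ marked points into **arcs** $e=1,\dots,2M$, whose lengths $t_e$ are independent exponential variables of mean 1. Pair the marked points uniformly at random and glue each pair into a **node**. On the resulting metric graph $\Gamma$, let $H=-d^2/dx^2$ act on continuous functions whose outgoing derivatives sum to zero at each node.

To identify the limit, note that the shortcut ends become uniform points, whose spacings are the $t_e$ up to a common factor. Lattice functions of bounded rescaled energy have interpolants bounded in $H^1$, and their jumps across shortcuts vanish. The lower limit of their energy is at least a fixed multiple of $\int f'^2$, and sampling attains it. The min–max principle then gives convergence of eigenvalues and eigenspaces. For large $M$, an eigenvalue $k^2$ of $H$ corresponds to
$$\lambda\simeq \tfrac1{12}(K+1)(2K+1)\,q^2k^2$$
in [2], so the pseudo-gap is the region of small $k$. All statements below concern $\Gamma$.

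### B. Spectral quantities and results

Let $\psi_j$ be real orthonormal eigenfunctions with eigenvalues $k_j^2$. For $k_j>0$, the intensity $I_j(e)=\psi_j^2+\psi_j'^2/k_j^2$ is constant along each arc. The numbers
$$w_j(e)=\tfrac12t_eI_j(e)$$
sum to 1 and give the share of the mode's energy on each arc. Let $V(\psi_j)$ be the least number of arcs carrying half of this energy.

The following two theorems hold with absolute constants $c,C>0$.

**Theorem 1.** *Let $\ell=\ell(M)\to\infty$ with $\ell\le\frac14\log M$. Choose $\psi$ uniformly among the modes with $0<k_j\le\pi/\ell$. With probability tending to 1:*

1. *if $\ell\ge C(\log M)^{1/3}$, then $V(\psi)\le e^{10\ell}$;*
2. *if $\ell\le c(\log M)^{1/3}$, then $V(\psi)\ge\min(M^c,e^{\ell^4/3})$.*

Now let $\chi=\sqrt{2/t_1}\,\sin(\pi x/t_1)$ on arc 1 and $\chi=0$ elsewhere. Let $Z$ be the largest value of $\langle\chi,\psi\rangle^2$ over normalized eigenfunctions $\psi$.

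**Theorem 2.** *Let $\ell\to\infty$ with $\ell\le2\log M$, and condition on $t_1>\ell$. In probability:*

1. *$Z\to1$ if $\ell\ge C(\log M)^{1/3}$;*
2. *$Z\to0$ if $\ell\le c(\log M)^{1/3}$.*

By rotation invariance, part 1 gives, with high probability, at least $M\exp(-C(\log M)^{1/3})$ modes that are close to half sine waves on single arcs.

### C. Heuristic argument

The following explains the exponent and is not used in the proofs. Arcs able to hold a wave of number $k$ have density about $e^{-\pi/k}$. Their couplings are given by the resolvent, in which diffusion for a time $T$ has weight $e^{k^2T}$. Diffusion covers the graph in a time of order $\log M$, so the couplings from one point sum to about $M^{ck^2}$. A resonant partner appears when $e^{-\pi/k}M^{ck^2}\approx1$, that is, when $k^{-3}\asymp\log M$.

## III. Theoretical framework

From now on $c,C$ are positive absolute constants that may change from line to line, and $M$ is large. Except in Lemmas 3 and 4, we assume $(\log M)^{-2}\le k\le k_0$ with $k_0$ small. An event is **rare** if its probability is $O(k^m)$ for every $m$. An arc is **long** if $t_e>L=\theta/k$, where $\theta$ is a small absolute constant.

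### A. Green functions

Write $G(z)=(H-z)^{-1}$ and $\kappa=\sqrt z$. Let $J_e$ evaluate a function at the two ends of $e$. If $-f''=zf$ on $e$, the derivatives of $f$ pointing into $e$ are $-h(t_e)J_ef$, where
$$h(t)=-i\kappa\,(1-\zeta X)(1+\zeta X)^{-1},\qquad \zeta=e^{i\kappa t},\quad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{1}$$
Hence the restriction of $G$ to the nodes is the inverse of $\sum_eJ_e^Th(t_e)J_e$.

Let $u,v$ be the ends of arc 1. Let $\Gamma'$ be the graph with that arc removed, with Laplacian $H'$ and resolvent $G'$. Put
$$\mathsf g=J_1G'J_1^T,\qquad g=G'(u,u),\qquad R=G'(u,u;-k^2).$$
These are independent of $t_1$. An eigenfunction of $H$ with wave number $k$ satisfies on $\Gamma'$
$$(H'-k^2)\psi=\xi_1\delta_u+\xi_2\delta_v,\qquad|\xi_i|\le k\sqrt{I(1)},\tag{2}$$
where $\xi$ lists its derivatives into arc 1.

### B. Geometry

**Lemma 1.** *There is a rotation invariant event $\mathcal G$, of probability $1-O(M^{-1/2})$, on which:*

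- *(a) every set of $j\le M/2$ nodes is left by at least $cj$ arcs, even after one arc is deleted;*
- *(b) every connected set of $j$ arcs has length at most $C(j+\log M)$;*
- *(c) $\sum t_e\ge M$ and $\sum t_e^2\le5M$.*

*Proof.* At most $2(eM/\epsilon j)^{2\epsilon j}$ sets of marked points consist of at most $\epsilon j$ runs along the ring. A given set of $2j$ points is closed under the pairing with probability $\binom Mj/\binom{2M}{2j}\le(j/M)^j$. For small $\epsilon$ the union bound is $\sum_{j\le M/2}2(j/M)^{j/2}=O(M^{-1/2})$. Every cut has at least two arcs, so one deletion at most halves it. This proves (a).

There are at most $2MC^j$ connected sets of $j$ arcs, so (b) follows from $\mathbb Ee^{t_e/2}=2$. Part (c) is Chebyshev's inequality. ∎

**Lemma 2.** *The event $R>k^{-1/5}$ is rare, $\mathbb P(R>100)\le1/10$, and $\mathbb P(1/R>y)\le C_m(y^{-m}+k^m)$ for all $m$ and $y\ge2$.*

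*Proof.* We use $R=\sup_f f(u)^2/\int_{\Gamma'}(f'^2+k^2f^2)$. Let $d=\lceil k^{-1/10}\rceil$, and reveal the pairing outward from $u$. Except with probability $C^d/M$, the first $d$ generations form a ternary tree, with $3^n$ arcs in generation $|e|=n$. Outside a further rare event, these arcs are shorter than $2d$, and at least a quarter of the last generation are longer than 1.

Average $f(u)=f(x)-\int_u^xf'$ over the initial unit segments of the latter arcs. Cauchy–Schwarz gives
$$R\le4k^{-2}3^{-d}+16\sum_{|e|\le d}9^{-|e|}t_e .$$
The right side is at most $1+16d$ on our event, and its mean is at most 9. This gives the first two claims.

For $n\le m$, let $f$ fall linearly from 1 to 0 across generation $n$. Then $1/R\le1+\sum_{|e|=n}1/t_e$. These $m$ sums are independent, and each exceeds $y$ with probability at most $9^n/y$. ∎

### C. The average over one length

**Lemma 3.** *Fix $\Gamma'$. For almost every $k>0$ there is a multiset $\mathcal T(k)$, with at most two points in any interval shorter than $2\pi/k$, such that for all measurable $F\ge0$*
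$$\mathbb E\Big[\sum_jw_j(1)F(k_j,t_1)\,\Big|\,\Gamma'\Big]=\int\frac{dk}k\sum_{t\in\mathcal T(k)}te^{-t}F(k,t).\tag{3}$$

*Proof.* The eigenvalues form analytic branches in $t_1$, and Hadamard's formula reads $dk_j/dt_1=-k_jw_j(1)/t_1$ [18, Ch. 3]. Changing variables on each nonconstant branch gives (3), with $\mathcal T(k)$ the lengths for which $k^2$ is an eigenvalue. For almost every $t_1$, branches that meet coincide, so the choice of eigenbasis is immaterial.

Suppose $k^2$ is not an eigenvalue of $H'$. By (1) and (2), $t\in\mathcal T(k)$ requires
$$\det[(1-ik\mathsf g)+e^{ikt}(1+ik\mathsf g)X]=0.$$
Since $\mathsf g$ is real symmetric, this is a nonzero polynomial of degree two in $e^{ikt}$. ∎

For $k\le1$, we will use
$$\sum_{t\in\mathcal T(k),\,t>a}te^{-t}\le C(1+a)e^{-a}.$$

**Lemma 4.** *For measurable $B\subset(0,k_0]$,*
$$\mathbb E\big[1_{\mathcal G}\,\#\{j:k_j\in B\}\big]\le CM\int_Bk^{-2}e^{-\theta/k}\,dk .$$

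*Proof.* Let $\psi$ be a mode with wave number $k$, and let $W$ be its energy share on long arcs. The squared oscillations of $\psi$ on the short arcs sum to at most $Lk^2$. Those on the long arcs sum to at most $8W/L$.

By Lemma 1(a) and the discrete Cheeger inequality, some constant $a$ satisfies $\sum_{\rm nodes}(\psi-a)^2\le C(Lk^2+W/L)$. It follows that
$$\|\psi-a1_{\rm short}\|^2\le C(\theta^2+W).$$
By Lemma 1(c), the short arcs carry at least half the length. Since $\psi\perp1$, the left side is therefore at least $1/2$. Hence $W\ge c$ if $\theta$ is small. Now apply (3) to each arc, with $F=1(k\in B,\ t>\theta/k)$. ∎

## IV. Extended states

In this section $z=k^2+i\eta$, where
$$\max\big(M^{-c_0},e^{-k^{-5}}\big)\le\eta\le e^{-C_0/k^3}.\tag{4}$$
The absolute constant $c_0$ is small and $C_0$ is large.

### A. Self-consistent equation

Let $-f''=zf$ on $[0,t]$, with $-f'/f=S$ at $t$. Then $-f'/f$ at $0$ equals
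$$\Phi_t(S)=\frac{S\cos\kappa t-\kappa\sin\kappa t}{D_t(S)},\qquad D_t(S)=\cos\kappa t+\frac S\kappa\sin\kappa t=\frac{f(0)}{f(t)} .$$
Integration by parts gives conservation of current:
$$-|f(0)|^2\operatorname{Im}\Phi_t(S)=\eta\int_0^t|f|^2-|f(t)|^2\operatorname{Im}S.\tag{5}$$
In particular, $\Phi_t$ maps the lower half-plane into itself, and there $|\operatorname{Im}\Phi_t|\ge c\eta\min(t,1)$.

Let $t$ be an independent exponential variable. Let $\nu_0$ be the law of $\Phi_t(1/g)$. Let $\nu_{n+1}$ be the law of $\Phi_t(\gamma_1+\gamma_2+\gamma_3)$, with the $\gamma_i$ independent of law $\nu_n$. Write $\operatorname{dist}$ for the Wasserstein distance associated with the hyperbolic metric truncated at 1.

**Lemma 5.** *Outside an event of probability $C\eta$, $|G'(u,v)|\le\eta^2$. The law of $1/g$ is within $C\eta$ of $\nu_0^{*3}$, and $\operatorname{dist}(\nu_n,\nu_0)\le C3^n\eta$.*

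*Proof.* We combine switchings with a Hilbert–Schmidt bound, as in [19]. Write $Y\approx Y'$ if the two variables can be coupled to differ by at most $\eta^{-C}M^{-1/100}$ outside an event of probability $C\eta$. For small $c_0$, this error is below $\eta^4$.

*Deterministic bounds.* Consider any metric graph of degree at most four, possibly with Dirichlet ends. Evaluation at the nodes that touch an arc of length at least $\eta$ maps $H^1$ to $\ell^2$ with squared norm at most $C/\eta$. Also $\|G\|_{H^{-1}\to H^1}\le C/\eta$. So the Green matrix on these nodes has norm at most $C\eta^{-2}$. Moreover $\|h(t)\|\le C\eta^{-2}$ for $t\ge\eta$.

Attaching or deleting a bounded number of such arcs adds a matrix $\Delta$ on a bounded set of nodes. On that set,
$$\tilde G=(1+G\Delta)^{-1}G,\qquad(1+G\Delta)^{-1}=1-\tilde G\Delta.\tag{6}$$
Provided these nodes touch an arc of length at least $\eta$ both before and after, the operation magnifies small errors in $G$ by at most $\eta^{-C}$.

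Call an arc regular if its length is at least $\eta$ and each of its ends touches another arc of length at least $\eta$. For regular $e$, let $\mathsf g_e$ be the Green matrix at its ends after it is deleted. Otherwise put $\mathsf g_e=0$.

Changing boundedly many arcs and nodes changes the Green matrix by bounded rank. On the nodes considered above, the trace norm of the change is therefore at most $C\eta^{-2}$. For arcs regular in both graphs,
$$\tilde{\mathsf g}_e-\mathsf g_e=(1+\tilde{\mathsf g}_eh)\,J_e(\tilde G-G)J_e^T\,(1+h\mathsf g_e).$$
Hence the $\mathsf g_e$ change by at most $\eta^{-C}$ in total.

*Concentration.* Let $\Gamma_M^*$ be the configuration model: $M$ nodes have four slots each, the slots are paired uniformly, and the arcs have independent exponential lengths. Link the slots of each node two by two. Then $\Gamma$ is $\Gamma_M^*$ conditioned on forming a single closed curve. This event has probability $\prod_{j=2}^{2M}\frac{2j-2}{2j-1}\ge\frac1{2M}$.

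We use the Azuma inequality for pairings [20]. If switching two pairs, or changing one length, alters a function by at most $b$, then a deviation $x$ from its mean has probability at most $C\exp(-cx^2/Mb^2)$.

Apply this to the empirical law of $\mathsf g_e$ over oriented arcs, tested against a Lipschitz partition of unity of mesh $M^{-1/100}$. There are at most $M^{0.07}$ test functions, and for each of them $b\le M^{-0.99}\eta^{-C}$. Taking $x=M^{-1/4}$ shows that the empirical law is within $CM^{-1/100}$ of its mean in bounded Lipschitz distance, except with probability $e^{-M^{1/5}}$.

This survives the conditioning. Inserting a node is a bounded change, so the mean laws for $\Gamma$, $\Gamma_M^*$ and $\Gamma_{M-1}^*$ agree in the sense of $\approx$.

*Decoupling.* Choose four independent uniform oriented arcs of $\Gamma_{M-1}^*$. The Hilbert–Schmidt bound $\sum|G(x,y)|^2\le CM\eta^{-4}$ shows that the entries linking different arcs are $\approx0$.

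Delete the four arcs. By (6), the Green matrix at the eight free slots is $\approx$ block diagonal, with blocks $\mathsf g_{e_i}$. By concentration, these blocks are $\approx$ independent copies of $\mathsf g$.

The eight slots are exchangeable. So an entry within one arc has the law of an entry between different arcs, which proves $G'(u,v)\approx0$. For the same reason, the four diagonal entries from two of the arcs are $\approx$ independent copies of $g$. By (6), this remains true if only those two arcs are deleted.

Join a new node to three of these four slots by fresh arcs. Up to total variation $O(1/M)$, the result is $\Gamma_M^*$ with one arc deleted. First impose a Dirichlet condition at the new node and use (6); then take the Schur complement. This gives
$$1/g\approx\sum_{i=1}^3\Phi_{t_i}(1/g_i)$$
with independent inputs. By (5), the imaginary part has modulus at least $c\eta^2$ outside probability $\eta$. So the hyperbolic error is $O(\eta)$.

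Thus $\operatorname{dist}(\nu_1,\nu_0)\le C\eta$. By the Schwarz–Pick lemma in each variable, each iteration multiplies distances by at most 3. ∎

### B. Typical values

**Lemma 6.** *Outside a rare event, $|g(z)-R|\le k$.*

*Proof.* As $\mathsf g$ does not depend on $t_1$, we may condition on $t_1\in[1,2]$. By Lemma 2, we may assume $\operatorname{tr}\mathsf g(-k^2)\le2k^{-1/5}$. The same bound then holds for $\mathsf G=J_1GJ_1^T$ at $-k^2$.

Expand $\mathsf G(z)-\mathsf G(-k^2)$ in eigenmodes, working on $\mathcal G$.

- Modes with $k_j^2\ge k^{1/5}$ contribute at most $Ck^{9/5}\operatorname{tr}\mathsf G(-k^2)\le Ck^{8/5}$.
- The constant mode contributes at most $C/(M\eta)$.
- For the others, $|J_1\psi_j|^2\le4w_j(1)$. By Lemma 4 and rotation invariance, their expected absolute contribution is at most $e^{-ck^{-1/10}}\log(1/\eta)$. By (4), this is smaller than every power of $k$.

So the difference is at most $Ck^{8/5}$ outside a rare event. The matrix $h(t_1)$ is bounded and changes by $O(k^2)$.

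Finally $\mathsf g=(1-\mathsf Gh)^{-1}\mathsf G$. At $-k^2$, the inverse equals $1+\mathsf gh$ and has norm at most $Ck^{-1/5}$. Hence $\mathsf g$ changes by $O(k^{6/5})$. ∎

Set $r=\lceil C_1k^{-3}\rceil$, with $C_1$ fixed below and $C_0$ much larger than $C_1$. By Lemma 5, for $n\le r+1$ we can couple $\nu_n$ to $\nu_0$ within hyperbolic distance $\eta^{1/4}$, except with probability $\eta^{1/4}$.

Outside a rare event, Lemmas 2 and 6 give $1/\Phi_t(1/g)=t+R+O(k)$. Hence, under each of these laws $\nu_n$,
$$\operatorname{Re}\gamma\ge k^{1/4}\ \text{ and }\ |\gamma|\le k^{-1/4}\quad\text{outside a rare event},\tag{7}$$
$$\mathbb E\big[|\gamma|;\,|\gamma|\le k^{-1/4}\big]\le C,\qquad\mathbb P(\operatorname{Re}\gamma\ge c)\ge\tfrac12.\tag{8}$$

### C. Resonances

**Lemma 7.** *Under $\nu_0$, $\ \mathbb P(|\operatorname{Im}\gamma|>10^{-r})\ge k^{10}/2$.*

*Proof.* Put $\beta=k^{10}$ and suppose the claim is false. Choose $\sigma$ with
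$$\mathbb P(|\operatorname{Im}\gamma|>\sigma)\le\beta\le\mathbb P(|\operatorname{Im}\gamma|\ge\sigma).$$
Then $c\eta\le\sigma\le10^{-r}$, and
$$\mathbb P(\sigma\le|\operatorname{Im}\gamma|\le10^{-r})\ge\beta/2.\tag{9}$$
Call a value **good** if it satisfies (7) and $|\operatorname{Im}\gamma|\le2\sigma$. Under each $\nu_n$, $n\le r+1$, this has probability at least $1-2\beta$.

Take a ternary tree of arcs with independent exponential lengths, the root arc being generation 0. Give generation $r+1$ independent values of law $\nu_0$. Define the other values by $\gamma_x=\Phi_{t_x}(\sum_{y\text{ child of }x}\gamma_y)$.

Call an arc $x$ **clean** if two conditions hold: all its proper ancestors have length at most $k^{-1/4}$, and all arcs branching off the path to $x$ have good values. These data are independent of the subtree starting with $x$.

Along the path to a clean arc, solve $-\varphi''=k^2\varphi$ with $\varphi=\varphi'=1$ at the root. At each node, let $\varphi'$ jump by $\operatorname{Re}(\gamma'+\gamma'')\varphi$, where $\gamma',\gamma''$ are the side values. Each arc starts with $\varphi'/\varphi\ge k^{1/4}$, so $\varphi'$ stays positive and $\varphi\ge1$.

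Let $\varphi_x,\varphi_x'$ be the data at the start of $x$, and put $b_x=\varphi_x'/\varphi_x$. The ratio $\varphi'/\varphi$ decreases along arcs, so $0<b_x\le k^{-4}$.

*Step 1: the total coupling grows.* Define
$$F_x(a)=\frac a{\varphi_x'+a\varphi_x},\qquad\Psi_n=\mathbb E\sum_{|x|=n,\ x\text{ clean}}F_x(\operatorname{Re}\gamma_x)\,1(\gamma_x\text{ good}).$$
Suppose $x$ is clean, $t=t_x\le k^{-1/4}$, and its children $y_i$ have good values with real parts $a_i$. Then the children are clean.

Put $S=a_1+a_2+a_3$, and let $a$ be $\Phi_t(S)$ evaluated at $\kappa=k$. Then $a=(1+O(9^{-r}))\operatorname{Re}\gamma_x$. Propagating $\varphi$ along $x$ gives
$$\sum_iF_{y_i}(a_i)=\frac S{S\cos kt-k\sin kt}\,F_x(a)\ge\Big(1+\frac{k^2t^2}2\Big)F_x(a).$$

Now average over the subtree of $x$, using
$$\min(a,1)F_x(1)\le F_x(a)\le\max(a,1)F_x(1).$$
By (8), the mean contribution of $x$ to $\Psi_n$ is at most $CF_x(1)$. The failure of our suppositions costs at most $7\beta k^{-1/4}F_x(1)$. The event that $t\in[1,2]$, all four values are good, and all $a_i\ge c$, gains at least $ck^2F_x(1)$.

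Thus $\Psi_{n+1}\ge(1+ck^2)\Psi_n$ for $n<r$, and $\Psi_0\ge c$. We have $F_x\le1/\varphi_x$, and generation $r$ has $3^r$ arcs. Therefore
$$\mathbb E\sum_{|x|=r,\ x\text{ clean},\ \varphi_x\le3^r}\frac1{\varphi_x}\ \ge\ ce^{ck^2r}-1.\tag{10}$$

*Step 2: a resonance has probability at least $e^{-4/k}/\varphi_x$.* Fix an arc counted in (10) and condition on everything outside its subtree. Call it **resonant** if
$$|\gamma_x+b_x|\le1/\varphi_x,\qquad|\operatorname{Im}\gamma_x|\ge k^C\sigma.$$

With probability at least $\beta/8$, two of its children are good and the third satisfies (7) and the event in (9). Let $S$ be the real part of the sum of their values.

At $\kappa=k$, the numerator of $\Phi_t(S)+b_x$ is a sinusoid in $t$. It therefore vanishes at some $t_*\le\pi/k$. At that point,
$$D_{t_*}(S)^2=\frac{k^2+S^2}{k^2+b_x^2},$$
which lies between fixed powers of $k$.

Restoring the imaginary parts changes the numerator and denominator by at most $k^{-C}10^{-r}$, which is negligible against $3^{-r}$. So the first resonance condition holds for $t_x\in[t_*,t_*+k^C/\varphi_x]$. The second follows from (5). The density of $t_x$ on this interval is at least $e^{-\pi/k-1}$, which proves the stated bound.

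*Step 3: a resonance takes a large share of the current.* Let $f$ solve $-f''=zf$ on the tree, with $-f'/f=\gamma_y$ at the start of each arc $y$. Let $f_y$ be its value there, and put $\mathcal J_y=|f_y|^2|\operatorname{Im}\gamma_y|$. By (5),
$$\sum_{|x|=r}\mathcal J_x/\mathcal J_{\rm root}\le1.\tag{11}$$

For resonant $x$, normalize $f_x=1$. The path to $x$ has length $\Lambda\le rk^{-1/4}$. Along it, $f$ solves the equation of $\varphi$ with an imaginary perturbation of total mass at most $\epsilon=\eta\Lambda+4r\sigma$.

The Cauchy kernel of the unperturbed equation is $\varphi(a)\varphi(b)\int_a^b\varphi^{-2}$. Since $\varphi$ increases and $\varphi\ge1$, this is bounded by $\Lambda\varphi_x$. Comparing $f$ with $\varphi/\varphi_x$ by Duhamel's formula gives
$$\sup|f|\le1+\Lambda\varphi_x|\gamma_x+b_x|+\Lambda\varphi_x\,\epsilon\sup|f|,$$
where the supremum is along the path. As $\varphi_x\le3^r$ and $\sigma\le10^{-r}$, we get $\sup|f|\le2+2\Lambda$. Hence
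$$\mathcal J_{\rm root}\le\mathcal J_x+\epsilon(2+2\Lambda)^2\le k^{-C}\mathcal J_x .$$

Taking the expectation of (11) and using (10) yields
$$1\ge k^Ce^{-4/k}\big(ce^{ck^2r}-1\big).$$
This is false for large $C_1$ and small $k$. ∎

**Proposition 8.** *Assume (4). Outside an event determined by $\Gamma'$ and of probability at most $e^{-k^{-5/4}}$, every normalized real eigenfunction of $H$ with wave number $k$ has $I(1)\le\eta^{2/3}$, whatever the value of $t_1$.*

*Proof.* Run the recursion on a tree of depth $d=\lceil k^{-4/3}\rceil$. By Lemma 7, some leaf has $|\operatorname{Im}\gamma|>10^{-r}$, except with probability $\exp(-3^dk^{10}/2)$.

Unless it is constant in $t$, $\Phi_t(S)$ has the form $\kappa\cot(\kappa t+\alpha)$. Averaging over $t$ therefore gives $\mathbb P(|\gamma|>y)\le C/y$ for $y\ge1$. Except with probability $C3^de^{-2d}$, all values are then at most $e^{2d}$ and all lengths at most $2d$. On this event $|D_t|\le e^{3d}$ on every arc, and (5) gives
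$$|\operatorname{Im}\gamma_{\rm root}|\ge e^{-6d^2}10^{-r}\ge e^{-C/k^3}.$$

Apply Lemma 5 at both $u$ and $v$. Outside an event of the stated probability,
$$\operatorname{Im}\mathsf g\ge e^{-C/k^3},\qquad\|\mathsf g\|\le e^{C/k^3},$$
with $C$ independent of $C_0$.

By (2), $J_1\psi=\mathsf g\xi-i\eta J_1G'\psi$. Since $\|J_1G'\|^2=\|\operatorname{Im}\mathsf g\|/\eta$, the last term is at most $(\eta\|\mathsf g\|)^{1/2}$. Both $J_1\psi$ and $\xi$ are real. Taking imaginary parts thus bounds $\xi$, and then $J_1\psi$, by $\eta^{1/2}e^{C/k^3}$. So $I(1)\le\eta e^{C/k^3}\le\eta^{2/3}$ for large $C_0$. ∎

## V. Localized states

In this section $z=k^2$ is real.

### A. A reference graph without long arcs

Replace each long length in $\Gamma'$ by an independent exponential variable conditioned to lie in $[1,2]$. Denote the new lengths by $t_e^0$, and the new graph, Laplacian and resolvent by $\Gamma^0$, $H^0$ and $G^0$.

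**Lemma 9.** *On $\mathcal G$, the spectrum of $H^0$ lies in $\{0\}\cup[2k^2,\infty)$, and every node $x$ satisfies*
$$\|G^0\delta_x\|_{L^1}\le(\log M)^CM^{Ck^2}.$$

*Proof.* Let $\Omega\subset\Gamma^0$ be open, with length $\omega$ at most half the total, and with $n$ boundary points, none of them a node.

If $\Omega$ contains at most half the nodes, Lemma 1(a) shows that it meets at most $Cn$ arcs. Otherwise its complement meets at most $Cn$ arcs, and Lemma 1(c) with Cauchy–Schwarz gives $n\ge cM$. In both cases,
$$\omega\le CLn,\qquad\text{and}\qquad\omega\le C(n+\log M)\ \text{ if $\Omega$ is connected}.\tag{12}$$

For small $\theta$, the first bound and Cheeger's inequality give a Dirichlet eigenvalue at least $2k^2$ on every set of at most half the length. Applying this to the smaller sign set of an eigenfunction proves the gap.

By symmetry of $G^0$, it remains to bound $\sup G^0f$ for $|f|\le1$. The function $U=G^0f+k^{-2}$ satisfies $H^0U\le k^2U$. By the gap and Chebyshev's inequality, $\{U>3k^{-2}\}$ has at most a quarter of the length.

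For a regular level $\tau>3k^{-2}$, let $\Omega_\tau$ be the component of $\{U>\tau\}$ containing a fixed maximum point. Denote its length by $\omega(\tau)$ and its number of boundary points by $n$. Testing against $(U-\tau)1_{\Omega_\tau}$ and using the Dirichlet bound gives $\|U-\tau\|_{L^2(\Omega_\tau)}\le\tau\sqrt\omega$. Therefore
$$\sum_{\partial\Omega_\tau}|U'|\le k^2\int_{\Omega_\tau}U\le2k^2\tau\omega,\qquad-\omega'(\tau)\ge\sum_{\partial\Omega_\tau}\frac1{|U'|}\ge\frac{n^2}{2k^2\tau\omega}.$$

By (12), we always have $n\ge\max(1,ck\omega)$, and $n\ge c\omega$ once $\omega\ge C\log M$. Jumps of the monotone function $\omega$ only help, so integration gives
$$\log\frac{\max U}{3k^{-2}}\le2k^2\int_0^{C\log M}\frac{\omega\,d\omega}{\max(1,ck\omega)^2}+Ck^2\int_{C\log M}^{CM}\frac{d\omega}\omega\le C\log\log M+Ck^2\log M.\qquad∎$$

The gap also gives
$$\|G^0\delta_x\|_2^2\le9k^{-2}G^0(x,x;-k^2)\le Ck^{-4}.\tag{13}$$
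The upper bound in Lemma 2 used only short arcs. So at $x=u$ the left side is at most $9k^{-11/5}$ outside a rare event.

### B. Long arcs as defects

**Proposition 10.** *For almost every $k$ with $k^{-3}\ge C\log M$, the event $\|G'\delta_u\|_2>k^{-5/4}$ is rare. Moreover, for $y\ge k^{-3}$,*
$$\mathbb P(\|G'\delta_u\|_2>y)\le CM^{-1/2}+y^{-1/2}.$$

*Proof.* Condition on a graph $\Gamma^0$ satisfying the conclusions of Lemma 9. Let $\mathcal F$ be the set of arcs with $t_e^0\in[1,2]$. Conditionally, only these arcs can be long. Each is long independently, with probability $p\le5e^{-\theta/k}$, and then has length $L$ plus an exponential variable.

On arcs of $\mathcal F$, the end values of a solution are controlled by its $L^1$ norm. So, with $A=(\log M)^CM^{Ck^2}$,
$$\sum_{e\in\mathcal F}|J_eG^0\delta_x|\le A\qquad\text{for every node }x.$$
Take $s=1-1/\log M$. By Hölder's inequality, the sum of the $s$-th powers is at most $3A$.

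Put $\Delta_f=h(t_f)-h(t_f^0)$, and let $G^{(f)}$ be the resolvent of $\Gamma'$ with $f$ reset to length $t_f^0$. On the nodes, the resolvent identity gives
$$G'\delta_u=G^0\delta_u-\sum_{f\text{ long}}G^0J_f^Tq_f,\tag{14}$$
where
$$q_f=\Delta_fJ_fG'\delta_u=\mathsf T_fJ_fG^{(f)}\delta_u,\qquad\mathsf T_f=\big(\Delta_f^{-1}+J_fG^{(f)}J_f^T\big)^{-1}.$$

By (1), $\mathsf T_f$ is analytic in $\zeta=e^{ikt_f}$ on the unit disc and has negative imaginary part there. At $\zeta=0$ we have $\operatorname{Im}\Delta_f^{-1}\ge ck$, so $\|\mathsf T_f\|\le C/k$.

We use Kolmogorov's inequality [21]: if $\phi$ is analytic on the disc and $\operatorname{Im}\phi<0$, the boundary mean of $|\phi|^s$ is at most $|\phi(0)|^s/\cos(\pi s/2)$. The phase of $\zeta$ has density at most $C/k$. By polarization, averaging over the long length of $f$ gives
$$\mathbb E\|\mathsf T_f\|^s\le T:=Ck^{-2}\log M,$$
whatever the other lengths are.

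Consider the ensembles in which only a prescribed set of at most $n$ arcs may become long. Let $b_n(e)$ be the maximum of $\mathbb E|J_eG'\delta_u|^s$ over these ensembles. Identity (14) holds in each of them and gives
$$b_n(e)\le|J_eG^0\delta_u|^s+pT\sum_{f\in\mathcal F}\|J_eG^0J_f^T\|^s\,b_{n-1}(f).$$
When $k^{-3}\ge C\log M$, both $A$ and $T$ are at most $e^{\theta/(10k)}$, so $6ApT\le1/2$. By induction, $\sum_{e\in\mathcal F}b_n(e)\le6A$ for all $n$. Consequently,
$$Q=\sum_{f\text{ long}}\big(|q_f|+|J_fG^0\delta_u|\big)\qquad\text{satisfies}\qquad\mathbb EQ^s\le9ApT.$$

Identity (14) extends to the interiors of the short arcs. On the long arcs, it bounds the sum of the end values by $CAQ$. The end derivatives there are, up to sign, $h(t_f^0)J_fG'\delta_u+q_f$, so they obey the same bound.

On $\mathcal G$, all lengths are at most $C\log M$. Using (13), and enlarging the constant in $A$, we obtain
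$$\|G'\delta_u\|_2\le\|G^0\delta_u\|_2+A^2Q,\qquad\mathbb E(A^2Q)^s\le e^{-\theta/(2k)}.$$
Both claims follow from Markov's inequality, (13) and the sentence after it. ∎

## VI. The mobility edge

In the extended regime we take $\eta=\max(M^{-c_0},e^{-\ell^4})$. This satisfies (4) for all $k\asymp1/\ell$ when $\ell\to\infty$ and $\ell^3\le c\log M$. By reflection symmetry, estimates at $u$ also hold at $v$.

### A. Proof of Theorem 1

Sine waves on different arcs have disjoint supports. By min–max, the number of modes with $k_j\le\pi/\ell$ is at least the number of arcs longer than $\ell$. With high probability, there are thus at least $Me^{-\ell}$ nonconstant modes to choose from.

By Lemma 4, the expected number of them on $\mathcal G$ with $k_j\le\theta/(3\ell)$ is $O(Me^{-3\ell})$. We may therefore restrict to the window $\theta/(3\ell)\le k_j\le\pi/\ell$.

*Part 1.* Suppose that $\|G'\delta_u\|_2$ and $\|G'\delta_v\|_2$ are at most $e^{4\ell}$ at $k=k_j$. Then (2) gives
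$$1\le I_j(1)\,(t_1+4k_j^2e^{8\ell}).$$
Hence $w_j(1)\ge e^{-10\ell}$ whenever $t_1\ge e^{-2\ell}$.

By Proposition 10, the supposition fails with probability $O(e^{-2\ell})$ at almost every fixed $k$. Apply (3) to this event and to the event $t_1<e^{-2\ell}$, and sum over the arcs. We get
$$\mathbb E\sum_j\sum_ew_j(e)\,1\big(w_j(e)<e^{-10\ell}\big)\le CMe^{-2\ell},$$
where $j$ runs over the window. This is negligible against the number of modes. So the chosen mode has energy $1-o(1)$ on arcs of share at least $e^{-10\ell}$, and there are at most $e^{10\ell}$ such arcs.

*Part 2.* Outside the event of Proposition 8, $w_j(1)\le\eta^{1/2}$ whenever $t_1\le3\ell$. That event has probability at most $e^{-3\ell}$. In the same way, (3) gives
$$\mathbb E\sum_j\sum_ew_j(e)\,1\big(w_j(e)>\eta^{1/2}\big)\le CM\ell e^{-3\ell}.$$
So the chosen mode has energy $1-o(1)$ on arcs of share at most $\eta^{1/2}$. Hence $V(\psi)\ge\eta^{-1/3}$. ∎

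### B. Proof of Theorem 2

With probability tending to 1, $t_1\le1.1\ell$, and $G'(x,x;-\ell^{-2})\le\ell^{1/5}$ for $x=u,v$. Integration by parts gives
$$\big(k_j^2-\pi^2/t_1^2\big)\langle\chi,\psi_j\rangle=-\chi'(0)\big(\psi_j(u)+\psi_j(v)\big).$$
We have $\chi'(0)^2\le C\ell^{-3}$. The total weight of $\chi$ on modes with $k_j\notin[2/\ell,4/\ell]$ is therefore at most
$$C\ell^{-3}\sum_j\frac{\psi_j(u)^2+\psi_j(v)^2}{(k_j^2+\ell^{-2})^2}\le C\ell^{-4/5}.$$

Within $[2/\ell,4/\ell]$, let $B$ be the set of wave numbers for which the rare event of Proposition 10 occurs at $u$ or $v$ (part 1), or the event of Proposition 8 occurs (part 2). Include in $B$ the wave numbers of $H'$.

Since $\langle\chi,\psi_j\rangle^2\le2w_j(1)$, identity (3) bounds the conditional mean weight of $\chi$ on $B$ by
$$C\ell\int\mathbb P(k\in B)\,\frac{dk}k=o(1).$$
Thus almost all the weight of $\chi$ lies on modes with $k_j\in[2/\ell,4/\ell]\setminus B$.

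*Part 2.* Every normalized real eigenfunction with such a wave number has squared overlap with $\chi$ at most $t_1\eta^{2/3}=o(1)$. Hence $Z\to0$.

*Part 1.* At least one such mode $\psi$ exists. By (2), its squared norm on $\Gamma'$ is at most $C\ell^{1/2}I(1)$. Its squared norm on arc 1 is comparable to $\ell I(1)$. So it has mass $1-O(\ell^{-1/2})$ on arc 1, and $I(1)\asymp1/\ell$.

The variational formula for $R$ gives $\psi(u)^2+\psi(v)^2\le C\ell^{-9/5}=o(I(1))$. Thus $\psi$ is a sinusoid that nearly vanishes at both ends of the arc, with $kt_1\in[2,4.4]$. This forces $kt_1\to\pi$ and $\langle\chi,\psi\rangle^2\to1$. ∎

## VII. Summary and Conclusion

In the dilute small world, the picture of standing waves on unperturbed portions of the ring is correct for eigenvalues below $c\,q^2(\log M)^{-2/3}$. It fails for small eigenvalues above $Cq^2(\log M)^{-2/3}$, with constants depending on $K$. At any fixed small value of $\lambda/q^2$, a sufficiently large system is therefore on the extended side. The logarithmic drift is slow enough that a simulation could mistake it for a fixed mobility edge.

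Three questions remain. We have not shown that the two constants coincide. Theorem 1 gives bounds on the volume of a typical mode rather than its exact order. Finally, the proofs average over continuous arc lengths, so the lattice at fixed $q$ is not covered.

## References

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] R. Monasson, Eur. Phys. J. B **12**, 555 (1999); cond-mat/9903347.

[3] A. J. Bray and G. J. Rodgers, Phys. Rev. B **38**, 11461 (1988).

[4] R. Kühn and J. van Mourik, *Spectra of modular and small-world matrices*, arXiv:1012.0529.

[5] M. Aizenman and S. Warzel, J. Eur. Math. Soc. **15**, 1167 (2013).

[6] G. Biroli, G. Semerjian and M. Tarzia, Prog. Theor. Phys. Suppl. **184**, 187 (2010).

[7] O. Khorunzhiy, W. Kirsch and P. Müller, Ann. Appl. Probab. **16**, 295 (2006).

[8] M. Heydenreich, P. Müller and S. Terveer, arXiv:2603.00344.

[9] J. Alt, R. Ducatez and A. Knowles, *Localized phase for the Erdős–Rényi graph*, Commun. Math. Phys. **405** (2024).

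[10] E. Hiesmayr and T. McKenzie, *The spectral edge of constant degree Erdős–Rényi graphs*, arXiv:2309.11007.

[11] M. Aizenman, R. Sims and S. Warzel, Commun. Math. Phys. **264**, 371 (2006).

[12] N. Anantharaman, M. Ingremeau, M. Sabri and B. Winn, J. Math. Pures Appl. **151**, 28 (2021).

[13] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C **6**, 1734 (1973).

[14] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[15] G. Talenti, Ann. Scuola Norm. Sup. Pisa **3**, 697 (1976).

[16] N. Fountoulakis and B. Reed, Probab. Theory Relat. Fields **137**, 475 (2007).

[17] M. E. J. Newman, C. Moore and D. J. Watts, Phys. Rev. Lett. **84**, 3201 (2000).

[18] G. Berkolaiko and P. Kuchment, *Introduction to Quantum Graphs* (AMS, 2013).

[19] R. Bauerschmidt, J. Huang and H.-T. Yau, Commun. Math. Phys. **369**, 523 (2019).

[20] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics (Cambridge, 1999), Theorem 2.19.

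[21] P. L. Duren, *Theory of $H^p$ Spaces* (Academic Press, 1970).
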